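# Near-Tight Data Movement Bounds for Stencil Programs without Recomputation

Claude

*Autonomous unpublished manuscript*

## Abstract

The IOLB method of Olivry et al. gives lower bounds on the number of loads of an affine program executed without recomputation on a fast memory of size $S$. For the five tileable stencils of PolyBench, these bounds are 10 to 39 times smaller than the cost of the schedules reported with them.

We study systems of uniform recurrences that have an affine schedule and satisfy two connectivity conditions. Our results are asymptotic: $S$ tends to infinity, and the iteration domain is convex and much wider than a tile. We associate a polytope with each such program and prove that its volume determines the leading constant of the number of loads within a factor of 9, in every dimension. We obtain the exact constant when the iteration space has dimension two, and when the polytope is a parallelepiped. This settles the leading constants of `jacobi-1d` and `seidel-2d`. The gaps for `jacobi-2d`, `heat-3d` and `fdtd-2d` fall to at most 1.14, 1.17 and 1.23.

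## 1 Introduction

Stencil codes perform few operations per value, so their speed is usually set by memory traffic. Tiling the time loop reduces this traffic. Deciding whether a tiled code can still be improved requires a lower bound for all schedules, and the bound is useful only if its constant is close to the truth.

Olivry et al. [1] derive such bounds for affine programs by combining the partition argument of Hong and Kung [2] with Brascamp–Lieb inequalities. Their constants are optimal for matrix multiplication and LU factorization. On stencils they are not, and the authors identify one reason: a single loaded value serves several dependence chains, so the sizes of the corresponding projections cannot be added. This leaves a basic question: **which function of the dependences governs the leading constant of the data movement of a stencil?**

We answer it up to an absolute factor, in the model of [1], which counts loads and forbids recomputation. By a *stencil* we mean a system of uniform recurrences with a strongly connected data-flow graph, a connected unrolled graph and an affine schedule. It may have any number of statements.

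Let the iteration space have dimension $n=m+1\ge2$. Let the domain $B$ be convex, with inradius much larger than $S^{1/m}$, and let $S\to\infty$. A linear program built from the dependences defines a polytope $W$, and we prove that the minimum number $Q$ of loads satisfies

$$
(1-o(1))\,m|W|^{1/m}\frac{|B|}{S^{1/m}}\;\le\;Q\;\le\;(9+o(1))\,m|W|^{1/m}\frac{|B|}{S^{1/m}},
$$

where $|\cdot|$ denotes volume. The lower bound is attained when $W$ is a parallelepiped, as for lexicographic Gauss–Seidel with a box neighborhood. For $n=2$, a potential argument gives the exact constant of every stencil. Unlike [1], we treat only uniform dependences and give no explicit lower-order terms.

Sec. 2 presents the ideas on an example, and Sec. 3 gives the definitions and the main theorem. Sec. 4 turns an execution into a sequence of surfaces, from which Sec. 5 and Sec. 6 derive the two lower bounds. Sec. 7 constructs the schedules and completes the proof. Sec. 8 applies the results to PolyBench. Sec. 9 discusses earlier work and Sec. 10 concludes.

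## 2 Overview of Approach

**Elementary example.** Consider the grid in which vertex $(i,j)$, for $1\le i,j\le N$, reads $(i-1,j)$ and $(i,j-1)$. Row 0 and column 0 are inputs. Projecting on the two axes gives a bound of about $N^2/(4S)$ loads. A triangle with about $K^2/2$ vertices needs only $K$ outside operands, so a better bound on the size of a segment in terms of its operands cannot give more than about $N^2/(2S)$.

Instead, call an unfinished row or column *active* if its last available value is in fast memory. Let $\Psi$ be the number of uncomputed vertices whose row and column are both active. Computing a vertex decreases $\Psi$ by one, and evicting a value does not increase it.

Loading $(i,j)$ can activate only row $i$ and column $j$. Each newly counted vertex then lies on an active column $j'>j$ or an active row $i'>i$. The last available values of these lines are distinct and in fast memory, so $\Psi$ increases by at most $S$. Since $\Psi$ starts at zero, $Q\ge N^2/S$. Sweeping strips of width $S-O(1)$ attains this asymptotically.

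**General approach.** To handle an arbitrary stencil, we:

1. compute the least number $h(\nu)$ of live values per unit area of a wavefront with normal $\nu$, counting shared values once (Sec. 3.3);
2. show that a rescaled execution converges to a sequence of Lipschitz surfaces, weighted by the fraction of their live values held in fast memory (Sec. 4);
3. replace the Brascamp–Lieb inequality by the Wulff inequality, charging a segment for both its operands and its results (Sec. 5);
4. generalize $\Psi$, in dimension two, to a signed area attached to the resident part of the wavefront (Sec. 6);
5. build schedules from prisms and, in high dimension, from randomly placed polyhedra (Sec. 7).

## 3 Foundations

### 3.1 CDAG and I/O complexity

We use the red-white pebble game of [1]. A CDAG is a finite directed acyclic graph in which some sources are designated as inputs. Initially, the inputs carry white pebbles. There are three moves:

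- *Load:* put a red pebble on a vertex that has a white one.
- *Compute:* put a red and a white pebble on a vertex that has no white pebble and whose predecessors are all red.
- *Evict:* remove a red pebble.

At most $S$ red pebbles are present at any time. A game is complete when every vertex is white, and $Q$ is the minimum number of loads in a complete game.

A *downset* is a vertex set closed under taking predecessors. A vertex of a downset is *live* if it has a successor outside the downset.

### 3.2 Stencils

**Definition 1 (Stencil).** Let $n=m+1\ge 2$. A *uniform data-flow graph* has finitely many statements and finitely many edges $e=(i,j,d_e)$, going from statement $i$ to statement $j$ and labeled by $d_e\in\mathbb Z^n$. Its *unrolled graph* $G_\infty$ has vertices $(i,x)$ for $x\in\mathbb Z^n$, and edges $(i,x)\to(j,x+d_e)$.

An *affine schedule* $(\nu,\theta)$ gives $(i,x)$ the real *date* $\nu\cdot x+\theta_i$. The *delay* of $e$ is $\delta_e=\nu\cdot d_e+\theta_j-\theta_i$. The schedule is *legal* if all delays are nonnegative and *strict* if all are positive.

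A *stencil* is a strongly connected uniform data-flow graph that has a strict schedule and whose unrolled graph is connected as an undirected graph.

**Definition 2 (CDAG of a stencil).** Fix a constant $c_0$ and let $B\subset\mathbb R^n$ be a convex body. Call $(i,x)$ *deep* if $x$ lies in $B$ at distance more than $c_0$ from $\partial B$. A *CDAG of the stencil on $B$* is a CDAG with in-degrees at most $c_0$ such that:

1. its non-input vertices are vertices $(i,x)$ with $x\in B$, and the edges between them are edges of $G_\infty$;
2. every deep vertex is a non-input vertex and has the same predecessors as in $G_\infty$.

This allows fixed initial and boundary values. The stencil and $c_0$ stay fixed throughout.

A sequence of such CDAGs and memory sizes is *admissible* if $S\to\infty$ and $\operatorname{inr}(B)/S^{1/m}\to\infty$, where $\operatorname{inr}$ is the inradius. By convexity, the points within distance $O(S^{1/m})$ of $\partial B$ then have volume $o(|B|)$. We write $q^-$ and $q^+$ for the infimum and supremum of the limit points of

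$$Q\,S^{1/m}/|B|$$

over all admissible sequences.

### 3.3 The lifetime polytope

Under a legal schedule, a value of statement $i$ is needed for a duration $\ell_i=\max\{\delta_e: e\text{ leaves }i\}$.

**Definition 3.** Let $\Lambda$ be the cone of vectors $\nu$ for which some $(\nu,\theta)$ is legal. For $\nu\in\Lambda$, let $h(\nu)$ be the minimum of $\sum_i\ell_i$ over these $\theta$. Set

$$
Z=\{z:\ \nu\cdot z\le h(\nu)\ \text{ for all }\nu\in\Lambda\},\qquad W=\tfrac12\bigl(Z\cap(-Z)\bigr),
$$

$$
\Pi=\inf\left\{\frac{h(\nu_1)\cdots h(\nu_n)}{|\det(\nu_1,\dots,\nu_n)|}:\ \nu_1,\dots,\nu_n\in\Lambda\text{ linearly independent}\right\}.
$$

For a single statement, $\Lambda=\{\nu:\nu\cdot d_e\ge0\text{ for all }e\}$ and $h(\nu)=\max_e\nu\cdot d_e$.

A *circulation* is an assignment of real numbers $y_e$, of either sign, such that inflow equals outflow at every statement.

**Lemma 4.**

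(a) $Z$ is the polyhedron of all sums $\sum_e y_ed_e$, where $y$ is a circulation with $\sum_{e\text{ leaves }i}\max(y_e,0)\le1$ for every $i$. Its support function equals $h$ on $\Lambda$ and $+\infty$ elsewhere.

(b) $W$ is a polytope with the origin in its interior. In particular, $h(\nu)/|\nu|$ is bounded away from zero.

(c) There are orthonormal coordinates $x=(\xi,t)\in\mathbb R^m\times\mathbb R$ and a constant $\kappa$ such that $G_\infty$ has a path from $(i,x)$ to $(j,x')$ whenever $t'-t\ge\kappa(1+|\xi'-\xi|)$. Every nonzero $\nu\in\Lambda$ has a positive $t$-coordinate.

*Proof.* (a) Maximize $\nu\cdot\sum_ey_ed_e$ over these circulations, writing $y=y^+-y^-$ with $y^\pm\ge0$. This linear program is feasible. Its dual minimizes $\sum_i\ell_i$ subject to $0\le\delta_e\le\ell_i$ for each edge $e$ leaving $i$. The polyhedron therefore has the stated support function, and so it equals $Z$.

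(b) If $h(\nu)=0$, all delays vanish for some $\theta$. The date is then constant on the connected graph $G_\infty$, so $\nu=0$. Thus the support function of $Z$ is positive in every direction, and the origin is interior. Strictness is an open condition, so $\Lambda$ has nonempty interior and $W$ is bounded.

(c) Let $M$ be the monoid of label sums of closed walks at a fixed statement $i_0$. Fix walks from $i_0$ to each $i$ and back, with label sums $p_i$ and $p_i'$. For $e=(i,j,d_e)$,

$$d_e+p_i-p_j=(p_i+d_e+p'_j)-(p_j+p'_j)\in M-M.$$

Summing along an undirected path from $(i_0,0)$ to $(i_0,x)$ shows that $M$ generates $\mathbb Z^n$.

Choose linearly independent $g_1,\dots,g_n\in M$. The image of $M$ in the finite group $\mathbb Z^n/\langle g_1,\dots,g_n\rangle$ is a generating submonoid, hence the whole group. So $M$ contains every integer vector whose coordinates in the basis $(g_k)$ are all large enough.

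Direct the $t$-axis along $g=\sum_kg_k$. For large $\kappa$, the hypothesis gives $x'-x-p'_i-p_j\in M$, which yields the path. Finally, for $\nu\in\Lambda$, each $\nu\cdot g_k$ is a sum of nonnegative delays, so $\nu\cdot g>0$ unless $\nu=0$. ∎

**Theorem 5 (Main theorem).** For every stencil of dimension $n=m+1\ge2$, in the game without recomputation:

(a) $m|W|^{1/m}\le q^-\le q^+\le 9\,m|W|^{1/m}$. The factor 9 can be replaced by a function of $n$ that tends to 4.

(b) $q^+\le m\,\Pi^{1/m}$.

(c) If $n=2$, or if $W$ is a parallelepiped, then $q^-=q^+=m\,\Pi^{1/m}$.

### 3.4 Geometric inequalities

We use two known results.

**Theorem 6 (Wulff inequality [16, Ch. 20]).** Let $W\subset\mathbb R^n$ be a convex body with the origin in its interior and support function $h_W$. Every bounded set $P$ of finite perimeter, with reduced boundary $\partial^*P$ and outer unit normal $\nu_P$, satisfies

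$$\int_{\partial^*P}h_W(\nu_P)\ \ge\ n\,|W|^{1/n}|P|^{m/n}.$$

**Theorem 7 (Minkowski, see [18]; Milman and Pajor [17]).** If a convex body $C\subset\mathbb R^m$ has its centroid at the origin, then $-C\subseteq mC$ and $|C\cap(-C)|\ge2^{-m}|C|$.

## 4 CDAG Decomposition

We now isolate a region of the CDAG, split its execution into segments, and pass to the limit. Fix linearly independent unit vectors $\mu_1,\dots,\mu_n\in\Lambda$, and let

$$\Omega_L=\{x:\ 0\le\mu_k\cdot x\le L\ \text{ for all }k\}.$$

Its volume is proportional to $L^n$.

Take complete games along an admissible sequence, and let $X$ be the set of non-input vertices loaded at least once. In Secs. 4–6 we assume that

$$|X|\,S^{1/m}/|B|\to q<\infty$$

and bound $q$ from below. A game performs at least $|X|$ loads, so passing to subsequences shows that these bounds apply to $q^-$.

**Proposition 8 (Scaling limit).** There is a constant $c$ with the following property. For all $L\ge1$ and $\tau>0$, there are

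- an integer $K\le(q|\Omega_L|+cL^m)/\tau+2$,
- Lipschitz functions $H_0\le\dots\le H_K$ on $\mathbb R^m$, equal outside a bounded set, with $\nu_k:=(-\nabla H_k,1)\in\Lambda$ almost everywhere,
- measurable functions $w_k:\mathbb R^m\to[0,1]$,

such that, with $h_k=h(\nu_k)$ and $J_k=\{H_k>H_{k-1}\}$,

$$\int(H_K-H_0)=|\Omega_L|,\qquad \int w_kh_k\le1, \tag{1}$$

$$\int_{J_k}\bigl[(1-w_{k-1})h_{k-1}+(1-w_k)h_k\bigr]+\int_{\mathbb R^m\setminus J_k}|w_k-w_{k-1}|\,h_k\le2\tau. \tag{2}$$

The graph of $H_k$ represents the wavefront after $k$ segments, and $w_k$ its resident fraction. The inequality in (1) is the memory constraint, and (2) bounds the traffic of one segment.

*Proof.* Put $R=S^{1/m}$.

*Step 1: choice of a region.* Choose legal schedules $(\mu_k,\theta^k)$. Let $A^+$ consist of the vertices whose $n$ dates are all at most $LR$. Let $A^-\subset A^+$ consist of those with some date at most $0$. Both are downsets of $G_\infty$.

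The set $U=A^+\setminus A^-$ contains $(1+o(1))R^n|\Omega_L|$ vertices of each statement. At least $(1-o(1))|B|$ integer translates of $U$ contain only deep vertices. By averaging, one of them contains at most $(q+o(1))|\Omega_L|S$ vertices of $X$. We translate so that it is $U$.

At any time of the game, let $A$ be the union of $A^-$ and the computed vertices of $U$. It is a downset of $G_\infty$, and it grows from $A^-$ to $A^+$.

*Step 2: segments.* Mark every vertex that lies in $X$, lies outside $U$, or is adjacent to a vertex outside $U$. An unmarked live vertex of $A$ is still needed and is never loaded, so it is red. Hence at most $S$ live vertices are unmarked.

An *event* occurs when a marked vertex becomes live or ceases to be live. Only vertices in or adjacent to $U$ cause events, at most two each. There are therefore at most $2(q|\Omega_L|+cL^m+o(1))S$ events, and each move causes $O(1)$ of them.

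Close a segment as soon as it contains at least $2\tau S$ events. This gives downsets $A^-=A_0\subseteq\dots\subseteq A_K=A^+$, with $K$ bounded as claimed. Pass to a subsequence on which $K$ is constant.

*Step 3: limits.* Using the coordinates of Lemma 4(c), define

$$F_k(\xi)=\sup\{t'-\kappa|\xi-\xi'|:\ (j,(\xi',t'))\in A_k\}.$$

A vertex at $(\xi,t)$ is outside $A_k$ if $t>F_k(\xi)$. By Lemma 4(c), it is inside $A_k$ if $t<F_k(\xi)-\kappa$. So $F_k$ is finite and $\kappa$-Lipschitz, and all live vertices lie within distance $O(1)$ of its graph.

The functions $F_k(R\xi)/R$ increase with $k$. For $k=0$ and $k=K$, they converge to two functions whose graphs enclose exactly $\Omega_L$. By the Arzelà–Ascoli theorem, they all converge locally uniformly along a subsequence. The limits $H_k$ agree outside the projection of $\Omega_L$ and satisfy the equality in (1).

Place mass $1/S$ at $x/R$ for each live vertex $(i,x)$ of $A_k$. These measures are uniformly bounded on compact sets. Along a further subsequence, their marked and unmarked parts converge vaguely to measures $\sigma_k$ and $\rho_k$, supported on the graph of $H_k$. Total variation is lower semicontinuous, so Step 2 gives

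$$\|\rho_k\|\le1,\qquad\|\sigma_k-\sigma_{k-1}\|\le2\tau. \tag{3}$$

Project $\sigma_k$ and $\rho_k$ to $\mathbb R^m$, and let $s_k$ and $r_k$ be the densities of their absolutely continuous parts.

*Step 4: density of live values.* Let $z=\sum_ey_ed_e$ be as in Lemma 4(a), and let $\varphi\ge0$ be smooth with compact support. Write $a_i(x)$ for the indicator of $(i,x)\in A_k$.

For $e=(i,j,d_e)$, the difference $a_i(x)-a_j(x+d_e)$ is $0$ or $1$, and it is $1$ only if $(i,x)$ is live. Consequently,

$$
\begin{aligned}
\sum_{(i,x)\text{ live}}\varphi(x/R)&\ge\sum_ey_e\sum_x\varphi(x/R)\bigl(a_i(x)-a_j(x+d_e)\bigr)\\
&=\sum_ey_e\sum_xa_j(x)\bigl(\varphi(x/R)-\varphi((x-d_e)/R)\bigr).
\end{aligned}
$$

The equality uses the circulation identity $\sum_ey_ea_i(x)=\sum_ey_ea_j(x)$. Divide by $S=R^m$ and pass to the limit:

$$\int\varphi\,d(\sigma_k+\rho_k)\ \ge\int_{t<H_k(\xi)}z\cdot\nabla\varphi=\int\varphi(\xi,H_k(\xi))\;z\cdot\nu_k(\xi)\,d\xi.$$

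Hence $s_k+r_k\ge z\cdot\nu_k$ almost everywhere. Take the supremum over a countable dense subset of $Z$. By Lemma 4(a), almost everywhere we have $\nu_k\in\Lambda$ and $s_k+r_k\ge h_k$.

*Step 5: weights.* Define $w_k$ by $(1-w_k)h_k=\min(s_k,h_k)$. Then $w_kh_k\le r_k$, which completes (1).

The graphs of $H_{k-1}$ and $H_k$ are disjoint over $J_k$ and coincide elsewhere. So (3) implies

$$\int_{J_k}(s_{k-1}+s_k)+\int_{\mathbb R^m\setminus J_k}|s_k-s_{k-1}|\le2\tau.$$

Outside $J_k$ we have $h_k=h_{k-1}$ almost everywhere. Since $s\mapsto\min(s,h_k)$ is 1-Lipschitz, (2) follows. ∎

## 5 Isoperimetric bound derivation

The boundary of a segment consists of its operands and its results. Either part may be small, but a segment of large volume cannot have both parts small.

**Proposition 9.** $q\ge m|W|^{1/m}$.

*Proof.* Let $P_k=\{(\xi,t):H_{k-1}(\xi)<t<H_k(\xi)\}$. It is bounded and has finite perimeter. Up to a null set, its reduced boundary consists of the two graphs over $J_k$.

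By the definition of $W$, we have $h_W(\pm\nu)\le h(\nu)/2$ for $\nu\in\Lambda$. Theorem 6, together with (1) and (2), gives

$$n|W|^{1/n}|P_k|^{m/n}\le\frac12\int_{J_k}(h_{k-1}+h_k)\le1+\tau.$$

Choose $\tau=m$, so that $|P_k|\le|W|^{-1/m}$. Summing over $k$,

$$|W|^{1/m}|\Omega_L|\le K\le\frac{q|\Omega_L|+cL^m}{m}+2.$$

Divide by $|\Omega_L|$ and let $L\to\infty$. ∎

## 6 Wavefront potential bound derivation

Proposition 9 uses the memory constraint only at the ends of long segments. For the three-point Jacobi stencil it gives $3/2$, whereas the true constant is $2$. In dimension two we can remove this loss by using short segments and a potential.

The potential has a geometric meaning. Join the resident pieces of the wavefront end to end, from left to right, and take the signed area between the resulting curve and its chord. Computation increases this area by the amount computed, while a transfer changes it by a limited amount.

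**Proposition 10.** If $n=2$, then $q\ge\Pi$.

*Proof.* Let $H$ be Lipschitz with $\nu=(-H',1)\in\Lambda$ almost everywhere. Write $\|w\|_H=\int|w|\,h(\nu)$. By Lemma 4(b), a function of finite norm is integrable, and $\Pi>0$. For such a function $w$, define

$$\Phi(H,w)=\frac12\iint_{\xi<\xi'}w(\xi)w(\xi')\bigl(H'(\xi)-H'(\xi')\bigr)\,d\xi\,d\xi'.$$

*Changing the weight.* We have $\Phi(H,w)=\frac14\iint w(\xi)w(\xi')E(\xi,\xi')$, with the symmetric kernel

$$E(\xi,\xi')=\operatorname{sign}(\xi'-\xi)\bigl(H'(\xi)-H'(\xi')\bigr).$$

By the definition of $\Pi$,

$$|E(\xi,\xi')|=|\det(\nu(\xi),\nu(\xi'))|\le h(\nu(\xi))\,h(\nu(\xi'))/\Pi.$$

Suppose $\|w\|_H\le1$ and $\|u-w\|_H=\varepsilon$. By symmetry of $E$,

$$\Phi(H,u)-\Phi(H,w)=\frac14\iint(u-w)(\xi)\,(u+w)(\xi')\,E(\xi,\xi').$$

It follows that

$$|\Phi(H,w)|\le\frac1{4\Pi},\qquad|\Phi(H,u)-\Phi(H,w)|\le\frac{\varepsilon(2+\varepsilon)}{4\Pi}. \tag{4}$$

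*Moving the wavefront.* Fix $k$. Let $u=1$ on $J_k$ and $u=w_k$ elsewhere. Put

$$Y(\xi)=\frac12\left(\int_\xi^\infty u-\int_{-\infty}^\xi u\right),$$

so that $Y'=-u$ and $\Phi(H,u)=\int uH'Y$.

The function $D=H_k-H_{k-1}$ has compact support. Both $D$ and $D'$ vanish almost everywhere outside $J_k$. Integrating by parts,

$$\Phi(H_k,u)-\Phi(H_{k-1},u)=\int D'Y=\int Du=\int D. \tag{5}$$

*Summation.* Inequality (2) says that

$$\|u-w_{k-1}\|_{H_{k-1}}+\|u-w_k\|_{H_k}\le2\tau.$$

Apply (4) to both potentials in (5):

$$\int(H_k-H_{k-1})\le\Phi(H_k,w_k)-\Phi(H_{k-1},w_{k-1})+\frac{\tau(1+\tau)}{\Pi}.$$

The sum over $k$ telescopes, giving $\Pi|\Omega_L|\le K\tau(1+\tau)+\frac12$. Letting $L\to\infty$ yields $\Pi\le q(1+\tau)$. Finally, let $\tau\to0$. ∎

**Remark.** Propositions 9 and 10 count distinct computed values that are loaded again. Each of these must also be stored. If loads and stores are both charged, and recomputation remains forbidden, the two lower bounds therefore double.

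## 7 Complete framework

It remains to construct schedules. We first reduce this to a geometric problem and then give two constructions.

### 7.1 From tilings to schedules

**Definition 11 (Tiling).** A *block* is a finite intersection of half-spaces $\{\nu\cdot x\le c\}$ with $\nu\in\Lambda$ and $|\nu|=1$. A *tiling* of $\Omega_L$ is a finite sequence of blocks that covers $\Omega_L$. Each point of $\Omega_L$ belongs to the *tile* of the first block containing it.

The *walls* are the boundaries between tiles. The *cost* of the tiling is the integral of $h(\nu)$ over the walls, where $\nu\in\Lambda$ is the unit normal.

A compact convex set $C$ has *width* at most $\gamma$ if some nonzero $\nu\in\Lambda$ satisfies

$$\frac{h(\nu)}{|\nu|}\operatorname{vol}_m\bigl(C\cap\{\nu\cdot x=c\}\bigr)\le\gamma\quad\text{for all }c.$$

**Lemma 12.** Suppose that, as $L\to\infty$, $\Omega_L$ has tilings of cost at most $(\omega+o(1))|\Omega_L|$ in which every tile lies in a compact convex set of width at most $\gamma$. Then $q^+\le\omega\gamma^{1/m}$.

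*Proof.* Fix $L$ and $\varepsilon>0$, and put $R=(S/((1+\varepsilon)\gamma))^{1/m}$.

*Discrete tiles.* Pave space with copies of $R\Omega_L$, ordered lexicographically along $\mu_1,\dots,\mu_n$, each carrying the scaled tiling. Shift the whole picture by a uniform random vector of $[0,1]^n$.

For each of the finitely many unit normals $\nu$ involved, fix offsets $\theta$ attaining $h(\nu)$. For a vertex $(i,x)$, read each inequality $\nu\cdot x\le c$ as $\nu\cdot x+\theta_i\le c$. This assigns the vertex to a copy, and then to the first block whose inequalities it satisfies. Vertices that satisfy no block form an extra last tile of the copy. Since delays are nonnegative, no edge leads to an earlier tile.

Call a vertex *singular* if it lies within a sufficiently large constant distance of two distinct hyperplanes used by its copy or the adjacent copies. For large $R$ such hyperplanes are not parallel, so each copy has $O(R^{m-1})$ singular vertices. Any other vertex is near at most one hyperplane. It is therefore classified like an actual point at distance $O(1)$, namely $x$ or $x+\theta_i\nu$.

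*Loads.* Execute the tiles in order, restricted to the vertices of the CDAG. Load a value from an earlier tile at its first use in the current tile. Evict every value as soon as the current tile no longer needs it. Load inputs at each use and evict them immediately afterwards. Inputs cost $O(|B|/\operatorname{inr}(B))=o(|B|/R)$ loads and $O(1)$ red pebbles.

A singular vertex is loaded $O(1)$ times. Any other vertex $(i,x)$ is loaded at most once. This happens only if it is next to a wall or a face of a copy, lying in a hyperplane $\nu\cdot x=c$, and

$$c-\ell_i<\nu\cdot x+\theta_i\le c.$$

Under the random shift, the expected number of lattice points in a region is its volume. Summing over $i$ gives $h(\nu)$ expected loads per unit area. The expected number of loads per copy is thus at most

$$R^m\bigl(\text{cost}+O(L^m)\bigr)+o(R^m).$$

There are $(1+o(1))|B|/(R^n|\Omega_L|)$ relevant copies. We fix a shift for which the total is at most its expectation.

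*Memory.* The extra tiles contain only singular vertices and need $o(S)$ pebbles. For any other tile, take the set $C$ and the direction $\nu$ that certify its width, with optimal offsets.

Perturb this schedule into a strict one with $\nu=p/|p|$, where $p$ is a primitive integer vector of large norm. The perturbation can be arbitrarily small and is independent of $S$. The lifetimes vary continuously, and the largest section of $C$ varies upper semicontinuously. Execute the tile by increasing date.

At date $c$, every red non-input vertex of statement $i$ has date in $[c-\ell_i,c]$. It therefore lies on one of at most $\ell_i|p|+1$ lattice hyperplanes orthogonal to $p$, whose lattices have covolume $|p|$. With $O(R^{m-1})$ exceptions, these vertices lie within distance $O(1)$ of the relevant translate of $RC$. The number of red pebbles is at most

$$\sum_i\Bigl(\ell_i+\frac1{|p|}\Bigr)R^m\max_c\operatorname{vol}_m\bigl(C\cap\{\nu\cdot x=c\}\bigr)+o(R^m).$$

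For a small enough perturbation and large $|p|$, this is eventually at most $(1+\varepsilon)\gamma R^m=S$.

The game is therefore valid. Let $S\to\infty$, then $L\to\infty$ and $\varepsilon\to0$. ∎

### 7.2 Prisms

**Lemma 13.** We have $q^+\le m\Pi^{1/m}$ and $\Pi\le n!\,|W|$. If $W$ is a parallelepiped, then $\Pi\le|W|$.

*Proof.* The set $\{\nu\in\Lambda:h(\nu)\le1\}$ is compact by Lemma 4. Choose $\nu_1,\dots,\nu_n$ in it with maximal absolute determinant. Then $h(\nu_k)=1$ and the absolute determinant is $1/\Pi$.

Use the blocks $\{x:\nu_k\cdot x\le p_k\text{ for }k\le m\}$, with $p$ ranging lexicographically over a large box of $\mathbb Z^m$. The tiles are the prisms $\{p_k-1<\nu_k\cdot x\le p_k\text{ for }k\le m\}$, cut to $\Omega_L$.

The $k$-th family of walls has area $|\nu_k|$ per unit volume and cost $1/|\nu_k|$ per unit area. Hence $\omega=m$. In direction $\nu_n$, each prism has width $1/|\det(\nu_1,\dots,\nu_n)|=\Pi$. Lemma 12 gives the first claim.

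By maximality and Cramer's rule, every $\nu\in\Lambda$ with $h(\nu)\le1$ is a combination of the $\nu_k$ with coefficients in $[-1,1]$. So $W$ contains $\{x:\sum_k|\nu_k\cdot x|\le1/2\}$, whose volume is $\Pi/n!$.

Finally, each pair of opposite facets of $W$ comes from a facet of $Z$. It therefore has the form $\nu\cdot x=\pm h(\nu)/2$ with $\nu\in\Lambda$. If $W$ is a parallelepiped, its $n$ normals show that $\Pi\le|W|$. ∎

This construction cannot give an absolute factor. For the $n$-dimensional grid, whose labels are the unit vectors, $\Lambda$ is the nonnegative orthant and $h(\nu)=\max_k\nu_k$. Hadamard's inequality gives $\Pi\ge n^{-n/2}$, while $W$ lies in the unit $\ell_1$ ball, of volume $2^n/n!$. Thus $(\Pi/|W|)^{1/m}$ grows at least like $\sqrt n$.

### 7.3 Random tilings

**Lemma 14.** $q^+\le4\,n^{2/m}(1+m^{-1/2})^2\cdot m|W|^{1/m}$.

*Proof. Choice of a direction.* For a unit vector $\nu$, let $v(\nu)=|Z\cap\{\nu\cdot z>0\}|$. This function is lower semicontinuous by Fatou's lemma.

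If $\nu$ is interior to $\Lambda$, the set in question is bounded. Otherwise $Z$ has a recession direction $u$ with $\nu\cdot u\ge0$, and $v(\nu)=\infty$ because $Z$ contains a ball about the origin. So $v$ has a minimizer $\nu$ in the interior of $\Lambda$.

Put $\eta=h(\nu)$, $Z_s=Z\cap\{\nu\cdot z=s\}$ and $f(s)=\operatorname{vol}_m(Z_s)$. The derivative of $v$ in a direction $u\perp\nu$ is $\int_{Z_0}u\cdot z$. It vanishes at the minimizer, so $Z_0$ has its centroid at the origin.

Choose $z^*\in Z_\eta$. Let $b$ be the vector along the $t$-axis with $\nu\cdot b=1$. By Lemma 4(c), $Z-\lambda b\subseteq Z$ for all $\lambda\ge0$. Hence $f$ is nonincreasing, and $z'=z^*-\eta b$ lies in $Z_0$. By Theorem 7, $-z'/m\in Z_0$, so

$$\frac{\eta b}{n}=\frac{z^*+m(-z'/m)}{n}\in Z.$$

Also $-\eta b/n\in Z$. Thus $2W$ contains the double cone with base $Z_0\cap(-Z_0)$ and apexes $\pm\eta b/n$. Theorem 7 gives $2^n|W|\ge2^{1-m}\eta f(0)/n^2$, that is,

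$$\eta f(0)\le n^24^m|W|. \tag{6}$$

*Construction.* Fix $a>0$. Cut $\Omega_L$ into slabs $c-a\eta\le\nu\cdot x\le c$, and treat them by increasing $c$.

For one slab, choose a bounded open set $V$ in the hyperplane $\nu\cdot x=c$ that contains every point $p$ of this hyperplane for which $p+Z$ meets the slab. Draw independent uniform points $p_1,p_2,\dots$ in $V$, and append the blocks

$$(p_j+Z)\cap\{\nu\cdot x\le c\}$$

until the slab is covered. Almost surely the $p_j$ are dense in $V$, so the interiors of the sets $p_j+Z$ cover the slab. By compactness, finitely many suffice.

*Width.* Each tile lies in a translate of $Z\cap\{-a\eta\le\nu\cdot z\le0\}$. By convexity, $(Z_{-a\eta}+az^*)/(1+a)\subseteq Z_0$. The width is therefore at most

$$\gamma=(1+a)^m\eta f(0).$$

*Cost.* The hyperplanes between slabs cost $1/a+o(1)$ per unit volume. To count the other walls, let $\beta(s)\,ds$ be the cost of the part of $\partial Z$ between levels $s$ and $s+ds$, for $s\le0$.

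On a facet of $Z$ with unit normal $\mu$, we have $\mu\cdot z=h(\mu)$. Apply the divergence theorem to the field $z$, on the part of $Z$ between levels $s_1<s_2\le0$:

$$n\int_{s_1}^{s_2}f=\int_{s_1}^{s_2}\beta+s_2f(s_2)-s_1f(s_1).$$

Hence $\beta(s)=mf(s)-sf'(s)\le mf(s)$ almost everywhere, since $s\le0$ and $f'\le0$.

A wall point inside a slab lies on the boundary of the first set $p_j+Z$ that contains it. At level $c+s$, the expected cost per unit volume is therefore at most

$$\sum_{j\ge1}\frac{\beta(s)}{\operatorname{vol}_mV}\left(1-\frac{f(s)}{\operatorname{vol}_mV}\right)^{j-1}=\frac{\beta(s)}{f(s)}\le m.$$

Some outcome thus satisfies Lemma 12 with $\omega=m+1/a$. Taking $a=m^{-1/2}$,

$$q^+\le(m+1/a)(1+a)\bigl(\eta f(0)\bigr)^{1/m}=m(1+m^{-1/2})^2\bigl(\eta f(0)\bigr)^{1/m}.$$

Inequality (6) finishes the proof. ∎

### 7.4 Proof of Theorem 5

The lower bound in (a) is Proposition 9. By Lemmas 13 and 14,

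$$\frac{q^+}{m|W|^{1/m}}\le\min\left\{(n!)^{1/m},\ 4n^{2/m}(1+m^{-1/2})^2\right\}.$$

The first expression increases with $n$ and is below $8.6$ at $n=18$. The second decreases to 4 and is below $8.5$ at $n=19$. This proves (a).

Part (b) is in Lemma 13. Part (c) follows from (b) and Proposition 10 when $n=2$. When $W$ is a parallelepiped, it follows from (b), Proposition 9 and the inequality $\Pi\le|W|$. ∎

## 8 Evaluation on PolyBench

Table 1 lists the leading constants for the five tileable stencils of PolyBench/C 4.2.1. Here $T$ is the number of time steps, and $S\to\infty$ with all loop extents much larger than $S^{1/m}$. The earlier values come from Tables 1 and 2 of the arXiv version of [1]. The new ones are derived in Appendices A–C.

**Table 1.** Bounds on the number of loads, as multiples of the given unit.

| kernel | unit | lower [1] | **new lower** | **upper** | upper [1] | old ratio | new ratio |
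|---|---|---|---|---|---|---|---|
| `jacobi-1d` | $NT/S$ | 0.25 | $4$ | $4$ | 4 | 16 | **1** |
| `seidel-2d` | $N^2T/\sqrt S$ | 0.385 | $2\sqrt2$ | $2\sqrt2$ | 4 | 10.4 | **1** |
| `jacobi-2d` | $N^2T/\sqrt S$ | 0.385 | $4\sqrt{7/6}\approx4.32$ | $2\sqrt6\approx4.90$ | 8 | 20.8 | < 1.14 |
| `heat-3d` | $N^3T/\sqrt[3]S$ | 0.811 | $3\sqrt[3]5\approx5.13$ | $6$ | 12 | 14.8 | < 1.17 |
| `fdtd-2d` | $N_xN_yT/\sqrt S$ | 0.354 | $3\sqrt2\approx4.24$ | $3\sqrt3\approx5.20$ | 13.9 | 39.2 | < 1.23 |

The lower bounds rise by factors between 6.3 and 16. The schedule given in [1] for `jacobi-1d` turns out to be asymptotically optimal, and the other four schedules are improved. With the operation counts of [1], the best operational intensity is asymptotically $3S/2$ for `jacobi-1d` and $9\sqrt S/(2\sqrt2)$ for `seidel-2d`.

The gain over projections is unbounded in general. For one-dimensional Jacobi of radius $r$, projecting along two overlapping chains gives the constant $1/4$ for every $r$. The exact constant is $2r$ (Appendix A).

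## 9 Related Work

Hong and Kung [2] introduced the partition argument and obtained the order $|B|/S^{1/m}$ for grids. Smith et al. [3] made the segment length a free parameter, as we do in Sec. 5. Christ et al. [4] brought Brascamp–Lieb inequalities to the subject, and Elango et al. [5] used wavefronts in the model without recomputation. IOLB [1] combines these ideas. Later refinements address symmetric linear algebra [7] and the hourglass pattern [8]. Bounds for particular stencil graphs appear in [10, 11, 23].

The works closest to ours are those of Kwasniewski et al. [6] and of Hupp and Jacob [9].

Kwasniewski et al. analyze overlapping accesses through rectangular subcomputations. In the units of Table 1, they state the constant 2 for `jacobi-1d`, 4 for `jacobi-2d` and `seidel-2d`, and constants at most 6 for the other two kernels. Their game charges loads and stores together and allows recomputation, so these are not bounds on $Q$. Indeed, the value 4 exceeds the exact load constant of `seidel-2d`. For loads and stores without recomputation, the remark in Sec. 6 gives the constants $8$, $5.65$, $8.64$, $10.25$ and $8.48$, in the order of Table 1. These exceed theirs for all five kernels. We make no claim about schedules that recompute.

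Hupp and Jacob combine a segment argument with an isoperimetric inequality for a single sweep of a star stencil. Their constants match in two space dimensions, and differ by $(d!)^{1/(d-1)}$ in general dimension $d$. They leave time iteration aside and note that it needs an isoperimetric inequality for a directed graph. Our use of isoperimetry and of oblique sweeps follows theirs. We treat the directed case for arbitrary stencils, with a gap independent of the dimension.

Several other ingredients are borrowed:

- Systems of uniform recurrences go back to Karp, Miller and Winograd [14]. The linear program defining $h$ is a form of the register minimization problem of Leiserson and Saxe [15].
- Ruzsa [12] and Barber and Erde [13] solved the vertex and edge isoperimetric problems on Cayley graphs of $\mathbb Z^n$ asymptotically, using convex bodies. Our polytope also accounts for the execution order and for several statements.
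- The potential in Sec. 6 is the classical signed (Lévy) area of a path.
- Hyperplane tilings are due to Irigoin and Triolet [19], and their communication cost was optimized by Xue [20], among others. The hexagonal tiles in Appendix A are those of Grosser et al. [21].
- Sec. 7.3 adapts the random ball carving used in metric embeddings [22] to tiles that must respect dependences.

## 10 Conclusion

For stencils executed without recomputation on large convex domains, the volume of one polytope determines the leading constant of data movement within a factor of 9. The constant is determined exactly for two-dimensional iteration spaces, and whenever the polytope is a parallelepiped.

The exact constants of `jacobi-2d`, `heat-3d` and `fdtd-2d` remain open. A higher-dimensional version of the potential in Sec. 6 is one possible route to them. A quantitative form of Proposition 8 would give explicit lower-order terms, which a tool such as IOLB needs for concrete parameter values.

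## References

[1] A. Olivry, J. Langou, L.-N. Pouchet, P. Sadayappan, F. Rastello. Automated derivation of parametric data movement lower bounds for affine programs. arXiv:1911.06664, 2019; PLDI 2020.

[2] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. STOC 1981.

[3] T. M. Smith, B. Lowery, J. Langou, R. A. van de Geijn. A tight I/O lower bound for matrix multiplication. arXiv:1702.02017.

[4] M. Christ, J. Demmel, N. Knight, T. Scanlon, K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068.

[5] V. Elango, F. Rastello, L.-N. Pouchet, J. Ramanujam, P. Sadayappan. On characterizing the data movement complexity of computational DAGs for parallel execution. SPAA 2014.

[6] G. Kwasniewski et al. Pebbles, graphs, and a pinch of combinatorics: towards tight I/O lower bounds for statically analyzable programs. SPAA 2021; arXiv:2105.07203.

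[7] O. Beaumont, L. Eyraud-Dubois, M. Vérité, J. Langou. I/O-optimal algorithms for symmetric linear algebra kernels. arXiv:2202.10217.

[8] L. Eyraud-Dubois, G. Iooss, J. Langou, F. Rastello. Tightening I/O lower bounds through the hourglass dependency pattern. arXiv:2404.16443.

[9] P. Hupp, R. Jacob. Tight bounds for low dimensional star stencils in the parallel external memory model. arXiv:1205.0606.

[10] D. Ranjan, J. Savage, M. Zubair. Upper and lower I/O bounds for pebbling r-pyramids. In *Combinatorial Algorithms*, Springer, 2011.

[11] G. Bilardi, L. De Stefani. The DAG visit approach for pebbling and I/O lower bounds. arXiv:2210.01897.

[12] I. Z. Ruzsa. Sets of sums and commutative graphs. *Studia Sci. Math. Hungar.* 30, 1995.

[13] B. Barber, J. Erde. Isoperimetry in integer lattices. *Discrete Analysis*, 2018.

[14] R. M. Karp, R. E. Miller, S. Winograd. The organization of computations for uniform recurrence equations. *J. ACM* 14, 1967.

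[15] C. E. Leiserson, J. B. Saxe. Retiming synchronous circuitry. *Algorithmica* 6, 1991.

[16] F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge University Press, 2012.

[17] V. D. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.* 152, 2000.

[18] T. Bonnesen, W. Fenchel. *Theorie der konvexen Körper.* Springer, 1934.

[19] F. Irigoin, R. Triolet. Supernode partitioning. POPL 1988.

[20] J. Xue. Communication-minimal tiling of uniform dependence loops. *J. Parallel Distrib. Comput.* 42, 1997.

[21] T. Grosser, A. Cohen, J. Holewinski, P. Sadayappan, S. Verdoolaege. Hybrid hexagonal/classical tiling for GPUs. CGO 2014.

[22] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS 1998.

[23] C. Leopold. Cache miss analysis of 2D stencil codes with tiled time loop. *Int. J. Found. Comput. Sci.* 14, 2003.

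## Appendix A. Full example: Jacobi and heat kernels

In the appendices, points are written $(t,x)$, where $t$ is the sweep index, and $\nu=(\alpha,a)\in\mathbb R\times\mathbb R^m$.

The star stencil has one statement, with labels $(1,0)$ and $(1,\pm e_k)$. So $\Lambda=\{\|a\|_\infty\le\alpha\}$ and $h(\nu)=\alpha+\|a\|_\infty$. A point lies in $W$ exactly when $|t|+\lambda\|x\|_1\le(1+\lambda)/2$ for all $\lambda\in[0,1]$. Hence

$$W=\{|t|\le\tfrac12,\ \|x\|_1\le1-|t|\},\qquad|W|=\frac{2^{m+1}}{m!}\int_0^{1/2}(1-t)^m\,dt=\frac{2^n-1}{n!}.$$

The three PolyBench kernels below perform two sweeps per time step, so $|B|\sim2N^mT$. Their entries in Table 1 are twice the bounds on $q^\pm$.

**`jacobi-1d`.** More generally, take the labels $(1,d)$ with $|d|\le r$. Then $\Lambda=\{r|a|\le\alpha\}$ and $h=\alpha+r|a|$. For $r|a|\le 1$ and $r|a'|\le1$,

$$(1+r|a|)(1+r|a'|)\ge2r(|a|+|a'|)\ge2r|a-a'|,$$

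with equality at $a=-a'=1/r$. So $q^-=q^+=\Pi=2r$. The PolyBench kernel has $r=1$.

**`heat-3d`.** Here $|W|=5/8$, so $q^-\ge\frac32\sqrt[3]5$. The four vectors

$$(1,1,1,1),\quad(1,1,-1,-1),\quad(1,-1,1,-1),\quad(1,-1,-1,1)$$

lie in $\Lambda$, have $h=2$, and have absolute determinant 16. Thus $\Pi\le1$ and $q^+\le3$.

**`jacobi-2d`.** Here $|W|=7/6$, so $q^-\ge2\sqrt{7/6}$.

For the upper bound, use the unimodular coordinates $(t,v,x_2)$ with $v=x_1-x_2$. Translate the block $\{t\le\frac12,\ t+|v|\le1\}$ by the lattice generated by $(1,0)$ and $(\frac12,\frac32)$ in the $(t,v)$-plane, and order the translates by increasing $t$. Up to their boundaries, the tiles are the prisms over the translates of the hexagon $\{|t|\le\frac12,\ |v|\le1-|t|\}$, whose area is $3/2$. We keep those that meet $\Omega_L$.

Per unit length in $x_2$, the top face of a prism costs $1$, and each of its two upper slanted faces costs $\frac12\cdot2=1$. So $\omega=3/(3/2)=2$.

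Sweep in the direction $\nu=(1,1,1)$, for which $h=2$ and the date is $t+v+2x_2$. A prism has volume $3/4$ per unit of date, so $\gamma=3/2$. Lemma 12 gives $q^+\le\sqrt6$.

## Appendix B. Full example: Gauss–Seidel

Consider in-place sweeps of an $m$-dimensional array in lexicographic order, where each entry is updated from all entries within $\ell_\infty$ distance $r$. The labels are $(1,0)$, $(0,d)$ and $(1,-d)$, for all lexicographically positive $d$ with $\|d\|_\infty\le r$.

A schedule is legal exactly when $0\le a\cdot d\le\alpha$ for all these $d$, and then $h=\alpha$. Put

$$b_k=a_k-r\sum_{l>k}a_l\quad(1\le k\le m),\qquad b_0=\alpha-r\sum_ka_k.$$

This change of coordinates is unimodular. It turns $\Lambda$ into the orthant $b\ge0$, and

$$h=b_0+\sum_{k=1}^mr(r+1)^{k-1}b_k.$$

Since $h$ is linear on this orthant, $W$ is a parallelepiped. Its volume is the product of the coefficients, namely $r^m(r+1)^{m(m-1)/2}$. Theorem 5 gives

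$$q^-=q^+=m\,r\,(r+1)^{(m-1)/2}.$$

For `seidel-2d` we have $m=2$, $r=1$ and $|B|\sim N^2T$, so the constant is $2\sqrt2$.

## Appendix C. Full example: `fdtd-2d`

There are three statements, `ex`, `ey` and `hz`, each with a self-loop labeled $(1,0,0)$. The other edges are:

| edge | labels |
|---|---|
| `hz` → `ey` | $(1,0,0)$, $(1,1,0)$ |
| `ey` → `hz` | $(0,0,0)$, $(0,-1,0)$ |
| `hz` → `ex` | $(1,0,0)$, $(1,0,1)$ |
| `ex` → `hz` | $(0,0,0)$, $(0,0,-1)$ |

The labels of the cycles generate $\mathbb Z^3$. The schedule $\nu=(1,0,0)$, $\theta_{hz}=0$, $\theta_{ex}=\theta_{ey}=-\frac12$ is strict. So this is a stencil.

Cycles with labels $(1,\pm1,0)$ and $(1,0,\pm1)$ force $\|a\|_\infty\le\alpha$. Under this condition, the offsets

$$\theta_{hz}=0,\qquad\theta_{ey}=-\max(a_1,0),\qquad\theta_{ex}=-\max(a_2,0)$$

are legal. Hence $\Lambda=\{\|a\|_\infty\le\alpha\}$.

Every edge lies on a cycle with label $(1,0,0)$, so every legal delay is at most $\alpha$. The self-loops attain this value, which gives $h=3\alpha$.

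It follows that $W=\{|t|+\|x\|_1\le3/2\}$ and $|W|=9/2$, so $q^-\ge3\sqrt2$. The vectors $(1,1,1)$, $(1,1,-1)$ and $(1,-1,1)$ have absolute determinant 4. Therefore $\Pi\le27/4$ and $q^+\le3\sqrt3$, with $|B|\sim N_xN_yT$.
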